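# Determinants of interval matrices up to a constant inflation of the radius

Claude

*Autonomous unpublished manuscript*

**Abstract.** The determinant range of an interval matrix is NP-hard to approximate with small relative or absolute error, even for radius matrices of rank one. We ask about backward error instead: can one compute an enclosure that lies inside the exact range for a radius $K$ times larger? For radius matrices of rank one and arbitrary midpoints, we give a deterministic polynomial-time algorithm with an absolute constant $K$. The same holds, with $K$ depending only on $r$, when the radius is given as a sum of a fixed number $r$ of nonnegative rank-one matrices. The constants obtained are large. The main tool is a dimension-free determinant inequality for the factorization norm. Already for rank one, no $K<\pi/2$ is possible unless P = NP. For unrestricted radius matrices no constant is possible unless NP ⊆ BPP.

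## 1. Introduction

Bounds on determinants with uncertain entries are needed in robotics, computer graphics and the testing of Chebyshev systems; see the references in [10]. In that paper Horáček, Hladík and Matějka proved that the range of the determinant has no efficient relative or absolute approximation unless P = NP. They then compared several enclosure methods experimentally, on matrices whose entries all have the same radius.

Both notions of approximation measure the error in the output. However, the radii of measured data are often known only roughly, so it is natural to measure the error in the input. *Can we efficiently find an enclosure in which every point is the determinant of a matrix lying within $K$ times the given tolerances, with $K$ independent of the order and of the midpoint?*

We show that we can if the radius matrix is given as a sum of a fixed number of nonnegative rank-one matrices (Theorem 4.1). This covers uniform radii, radii of the forms $p_iq_j$ and $p_i+q_j$, and block-constant radii with a bounded number of blocks. In particular, it covers both the hard instances and the test matrices of [10]. The interval matrix may contain singular matrices.

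We first state the result and prove two complexity bounds that limit its improvement. Next we prove the determinant inequality on which it rests, and construct the enclosure. Finally, we show that preconditioning by the midpoint inverse can force $K\ge\sqrt n$ even for uniform radii.

## 2. Basic notation and definitions

Matrices are real and of order $n$ unless stated otherwise. Absolute values and $\le$ act entrywise, $\preceq$ is the semidefinite order, and $E$ is the all-ones matrix. The spectral, Frobenius and nuclear norms are $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The spectral radius is $\varrho$.

For an interval matrix $\mathbf A=[A_c-A_\Delta,A_c+A_\Delta]$, the set $\det(\mathbf A)=\{\det A: A\in\mathbf A\}$ is an interval. Its endpoints are attained at vertices of $\mathbf A$. We put
$$\mathbf A(t)=[A_c-tA_\Delta,\ A_c+tA_\Delta],\qquad F(t)=\max_{A\in\mathbf A(t)}|\det A|.$$

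**Definition 2.1 ($K$-enclosure).** An interval $\mathbf d$ is a $K$-enclosure for $\mathbf A$ if
$$\det(\mathbf A)\subseteq\mathbf d\subseteq\det(\mathbf A(K)).$$

**Definition 2.2 (Factorization norm).** The norm $\gamma(Y)$, often written $\gamma_2(Y)$, is the least $\tau\ge0$ such that $Y=\tau UV^T$, where all rows of $U$ and $V$ have Euclidean norm at most 1. The number of columns of $U,V$ is unrestricted. The dual norm is
$$\gamma^*(C)=\max\{\operatorname{tr}(CY):\gamma(Y)\le1\}.$$

We have $|Y|\le\gamma(Y)E$, and $\gamma(yz^T)=1$ for sign vectors $y,z\in\{\pm1\}^n$. Multiplying rows or columns by numbers in $[-1,1]$ does not increase $\gamma$.

## 3. What is known so far

The hard instances in [10] have radius matrices of rank one. The exact range is also NP-hard to compute for regular tridiagonal interval matrices [5]. Practical enclosures are studied in [10, 18]. Bounds near the identity matrix, including trace expansions, appear in [3, 11, 17]. We know of no earlier method that returns a $K$-enclosure with $K$ independent of $n$, even for $A_\Delta=E$.

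The closest result concerns only whether $0$ belongs to the range. By Poljak and Rohn [15], for nonsingular $A$ the interval matrix $[A-tE,A+tE]$ is regular exactly when $t\|A^{-1}\|_{\infty,1}<1$. Here $\|B\|_{\infty,1}$ is the maximum of $z^TBy$ over sign vectors. This norm can be approximated within a constant [1]; see [8] for the application to the regularity radius. Measuring the quality of a relaxation by inflating the uncertainty set is familiar from the matrix cube theorem [2].

We use the following classical facts.

**Theorem 3.1 (Grothendieck; see [1, 14]).** Let $C\neq0$.

(a) There are sign vectors $y,z$ with $z^TCy\ge\gamma^*(C)/2$.

(b) We can write $C=\gamma^*(C)D_1TD_2$, where $\|T\|_2\le1$ and $D_1,D_2$ are nonnegative diagonal matrices of Frobenius norm 1.

Part (b) is duality for the semidefinite program defining $\gamma^*(C)$. That program also gives $\gamma^*(C)$ to any fixed relative accuracy in polynomial time. We will repeatedly use that $\|D_2XD_1\|_F^2$ is a weighted average of the numbers $X_{ij}^2$.

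**Theorem 3.2 (Kahan [12]).** Let $H$ be Hermitian and $N$ any complex matrix. The eigenvalues $\alpha_j$ of $H$ and $\lambda_j$ of $H+N$ can be ordered so that $\sum_j|\lambda_j-\alpha_j|^2\le2\|N\|_F^2$.

## 4. Approximations with backward error

**Theorem 4.1 (Bounded rank).** For every fixed $r$ there are a constant $K(r)$ and a deterministic polynomial-time algorithm with the following property. Given a rational matrix $A_c$ and nonnegative rational vectors $p_l,q_l$, it returns a $K(r)$-enclosure for the interval matrix with midpoint $A_c$ and radius
$$A_\Delta=\sum_{l=1}^r p_lq_l^T .$$
One can take $K(1)=10^5$.

The proof occupies Sections 5–7. First we show that the constant cannot approach 1 and that some restriction on the radius is needed.

**Theorem 4.2 (Uniform radius).** Let $K<\pi/2$. If a polynomial-time algorithm returns a $K$-enclosure for every rational $\mathbf A$ with $A_\Delta=E$, then P = NP.

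*Proof.* Approximating $\|B\|_{\infty,1}$ within any constant factor below $\pi/2$ is NP-hard. This is [4, Theorem 1.3], after squaring the $2\to1$ norm considered there. By adding a tiny multiple of $I$ we may assume that $B$ is nonsingular.

By [15], a $K$-enclosure for $[(tB)^{-1}-E,(tB)^{-1}+E]$ contains $0$ if $t\|B\|_{\infty,1}\ge1$, and excludes $0$ if $Kt\|B\|_{\infty,1}<1$. The norm lies between $\max|B_{ij}|$ and $n^2\max|B_{ij}|$. Testing a geometric sequence of values $t$ therefore approximates it within $K(1+\varepsilon)$ for any fixed $\varepsilon>0$. ∎

**Theorem 4.3 (General radius).** Let $K\ge1$ be any constant. If a polynomial-time algorithm returns a $K$-enclosure for every rational interval matrix, then NP ⊆ BPP.

*Proof.* Fix a small rational $\varepsilon>0$. Let $f$ be an average of monomials $\pm x_ax_bx_c$, with $a,b,c$ distinct, in $v$ variables. By Håstad [9], it is NP-hard to distinguish $\max f\ge1/2$ from $\max f\le\varepsilon$ on $[-1,1]^v$. Let $\tilde f(x,y,z)$ be the symmetric trilinear form of $f$. Its maximum on the cube is at least $1/2$ in the first case. By polarization it is at most $9\varepsilon/2$ in the second.

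Put $d=\lceil8v/\varepsilon^2\rceil$, $\nu=\lceil40d^2/\varepsilon\rceil$ and $\ell=d\nu$. Make $\nu$ copies of each variable. For $i=1,\dots,\ell$ choose independently a random monomial, a random order of its variables and a random copy of each. This gives a sign $\sigma_i$ and indices $a_i,b_i,c_i$. Define
$$B_1=\sum_i\sigma_ie_{a_i}e_{b_i}^T,\qquad B_2=\sum_ie_{b_i}e_{c_i}^T,\qquad B_3=\sum_ie_{c_i}e_{a_i}^T,$$
and $g(x,y,z)=\operatorname{tr}(D_xB_1D_yB_2D_zB_3)$, where $D_x=\operatorname{diag}(x)$.

The form $g$ has one term for each triple $(i,j,l)$ with $b_i=b_j$, $c_j=c_l$ and $a_l=a_i$. The terms with $i=j=l$ have expected sum $\ell\tilde f(\bar x,\bar y,\bar z)$, where bars denote averages over copies. By Hoeffding's inequality, their sum is within $\varepsilon\ell$ of this value for all sign vectors, except with probability $2\cdot8^{v\nu}e^{-4v\nu}<1/10$.

The expected number of other terms is at most $\ell^3/\nu^3+3\ell^2/\nu^2\le\varepsilon\ell/10$. By Markov's inequality, with probability at least $4/5$ we thus have $\max g\ge(1/2-2\varepsilon)\ell$ in the first case and $\max g\le7\varepsilon\ell$ in the second.

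Now take
$$B=\begin{pmatrix}0&B_1&0\\0&0&B_2\\B_3&0&0\end{pmatrix},\qquad \mathbf A=\begin{pmatrix}I&-\delta B\\ [-I,I]&I\end{pmatrix}.$$
The determinants have the form
$$\det(I+\delta^3D_xB_1D_yB_2D_zB_3)=1+\delta^3g(x,y,z)+O(\delta^6).$$
Choose $\delta>0$ of polynomial bit size so that the remainder is at most $\varepsilon\ell\delta^3$ in absolute value on $\mathbf A(K)$. The upper endpoint of a $K$-enclosure is then at least $1+(1/2-3\varepsilon)\ell\delta^3$ in the first case and at most $1+(7K^3+1)\varepsilon\ell\delta^3$ in the second. For small $\varepsilon$ this separates the cases. ∎

## 5. A determinant inequality

A perturbation with large entries can be replaced by one with bounded entries, at a cost that depends only on its factorization norm.

**Theorem 5.1.** For all $A,Y\in\mathbb R^{n\times n}$ and $t>0$,
$$|\det(A+Y)|\le\exp\Big(\frac{\gamma(Y)^2}{2t^2}\Big)\max_{|X|\le125tE}|\det(A+X)|.$$

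The exponent has to be quadratic. Indeed, take $A=0$, $t=1$ and $Y=125e\sqrt n\,I$. By Hadamard's inequality the left side exceeds the maximum by a factor of at least $e^n$.

For the proof we define
$$\Psi_t(A)=\max_Y\Big\{\log|\det(A+Y)|-\frac{\gamma(Y)^2}{2t^2}\Big\}.$$
The maximum is finite and attained, since the first term grows at most logarithmically. We will show that a bounded change of $A$ allows us to decrease $t$ by a fixed factor without decreasing $\Psi$.

### 5.1. Structure of a maximizer

Let $Y=\tau UV^T$ attain $\Psi_1(A)$, where $\tau=\gamma(Y)$ and $U,V$ are as in Definition 2.2. Put $k=\tau^2$ and $C=(A+Y)^{-1}$, and factor $C$ by Theorem 3.1(b). The matrix $D_1$ is nonsingular because $C$ is. Set $L(X)=D_1^{-1}CXD_1$, so that
$$\det(A+Y+X)=\det(A+Y)\det(I+L(X)).$$

**Lemma 5.2.** We have $\gamma^*(C)=\tau>0$ and $D_1V=TD_2U=:W$. The matrix $L(Y)=kWW^T$ has eigenvalues in $[0,1]$ with sum $k$. Moreover,
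$$|\det(A+\lambda Y)|\ge\lambda^k|\det(A+Y)|\qquad(\lambda\ge1).\tag{5.1}$$

*Proof.* Compare $Y$ with $Y+\varepsilon Z$, where $\gamma(Z)\le1$ and $\varepsilon\downarrow0$. This gives $\operatorname{tr}(CZ)\le\tau$, so $0<\gamma^*(C)\le\tau$. Comparison with $(1\pm\varepsilon)Y$ gives $\operatorname{tr}(CY)=\tau^2$. Hence $\gamma^*(C)=\tau$ and
$$\operatorname{tr}\big((D_1V)^TTD_2U\big)=1.$$
Both $D_1V$ and $TD_2U$ have Frobenius norm at most 1, so they are equal and have norm 1. Since $L(X)=\tau TD_2XD_1$, we obtain $L(Y)=kWW^T$, with trace $k$.

For a unit vector $u$, the matrix $\tau U(I-2uu^T)V^T$ has factorization norm at most $\tau$. Putting it in place of $Y$ multiplies the determinant by $1-2k\|Wu\|^2$. By maximality this factor is at least $-1$, so $k\|W\|_2^2\le1$.

Finally, (5.1) follows from $1+(\lambda-1)\mu\ge\lambda^\mu$ for $\mu\in[0,1]$. ∎

### 5.2. Skew-symmetric perturbations

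Skew-symmetric perturbations increase the determinant of the identity, and they give the extremal examples in [3]. We need a version of this fact that tolerates an error.

**Lemma 5.3.** Let $S$ be skew-symmetric with singular values $\sigma_j$, and let $N$ be arbitrary. For some $z\in[-1,1]$,
$$\log|\det(I+z(S+N))|\ge\frac17\sum_j\min(\sigma_j^2,1)-2\|N\|_F^2 .$$

*Proof.* For $\lambda=x+iy$, Jensen's formula gives
$$m(\lambda):=\frac1\pi\int_0^\pi\log|1+\lambda\cos\theta|\,d\theta=\log\frac{|1+\sqrt{1-\lambda^2}|}{2},$$
where the root has nonnegative real part. The square of that real part is at least $1+y^2-x^2$. Thus $m(\lambda)\ge\phi(y^2-x^2)$, where
$$\phi(u)=\log\frac{1+\sqrt{\max(1+u,0)}}2 .$$

The function $\phi$ equals $-\log2$ on $(-\infty,-1]$ and is increasing and concave on $[-1,\infty)$. Also $\phi(0)=0$ and $\phi(1)>1/6$. So $\phi(u)\ge u$ for $u\le0$ and $\phi(u)\ge\frac16\min(u,1)$ for $u\ge0$. In both cases
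$$m(\lambda)\ge\tfrac16\min(y^2,1)-x^2.$$

For real $s$ we have $\min(|s|,1)\le\min(|y|,1)+|y-s|$, and hence $\min(s^2,1)\le\frac76\min(y^2,1)+7(y-s)^2$. Therefore
$$m(\lambda)\ge\tfrac17\min(s^2,1)-|\lambda-is|^2 .$$
Pair the eigenvalues $\lambda_j$ of $S+N$ with the eigenvalues $is_j$ of $S$ by Theorem 3.2, applied to $iS$ and $iN$. Summing over $j$ proves the claimed bound on average over $z=\cos\theta$. ∎

The next proof truncates Gaussian variables, as in a classical proof of Grothendieck's inequality (cf. [1]).

**Lemma 5.4.** In the setting of Lemma 5.2 there is an $X$ with $|X|\le3E$ and
$$|\det(A+Y+X)|\ge e^{k/40}|\det(A+Y)|.$$

*Proof.* If $k\le4$, take $X=Y/\tau$ and use (5.1) with $\lambda=1+1/\tau\ge3/2$.

Let $k>4$. Multiplying $U$ and $V$ on the right by a common orthogonal matrix, we may assume $kW^TW=\operatorname{diag}(\mu_a)$. Here $0\le\mu_a\le1$ and $\sum_a\mu_a=k$.

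Let $G$ be skew-symmetric with independent standard normal entries above the diagonal. An entry $u^TGv$ of $UGV^T$ is a centered normal variable of variance $\|u\|^2\|v\|^2-(u^Tv)^2\le1$. Obtain $X_0$ by clipping these entries to $[-3,3]$. Then $L(X_0)=S+N$, where
$$S=\tau WGW^T,\qquad N=\tau TD_2(X_0-UGV^T)D_1 .$$
The matrix $S$ is skew-symmetric. The clipping error satisfies
$$\mathbb E\|N\|_F^2\le k\sqrt{2/\pi}\;e^{-9/2}\int_0^\infty u^2e^{-3u}\,du<\frac k{1500}.$$

Put $v_{ab}=\mu_a\mu_b/k$ for $a\ne b$ and $v_{aa}=0$. The nonzero singular values of $S$ are those of the matrix $(\sqrt{v_{ab}}\,G_{ab})$. Since $\sum_bv_{ab}\le\mu_a$, the Gaussian moment formulas give
$$\mathbb E\sum_j\sigma_j^2=\sum_{a,b}v_{ab}\ge k-1\ge\tfrac34k,$$
$$\mathbb E\sum_j\sigma_j^4=2\sum_a\Big(\sum_bv_{ab}\Big)^2+\sum_{a,b}v_{ab}^2\le3k .$$

Now use $\min(\sigma^2,1)\ge\sigma^2/2-\sigma^4/16$. The right side in Lemma 5.3 has expectation at least $3k/112-k/750>k/40$. Hence $X=zX_0$ works for some $G$ and some $z\in[-1,1]$. ∎

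### 5.3. Proof of Theorem 5.1

Let $\theta=\sqrt{20/21}$. With the matrices of Lemma 5.4,
$$\Psi_\theta(A+X)\ge\log|\det(A+Y)|+\frac k{40}-\frac{21k}{40}=\Psi_1(A).$$
By scaling, for all $A$ and $t$ there is an $X$ with $|X|\le3tE$ and $\Psi_{\theta t}(A+X)\ge\Psi_t(A)$.

Iteration gives a convergent sequence $A_m\to A_\infty$ with
$$\Psi_{\theta^mt}(A_m)\ge\Psi_t(A),\qquad |A_\infty-A|\le\frac{3t}{1-\theta}E\le125tE .$$
Let $Y_m$ attain $\Psi_{\theta^mt}(A_m)$. Then
$$\frac{\gamma(Y_m)^2}{2\theta^{2m}t^2}\le\log|\det(A_m+Y_m)|-\Psi_t(A).$$
The right side is at most $n\log(1+\gamma(Y_m))$ plus a constant independent of $m$, so $Y_m\to0$. In the limit, $\log|\det A_\infty|\ge\Psi_t(A)$, which is the assertion. ∎

## 6. Enclosures of determinants – bounded rank

Until the end of Section 6.4 we assume that $A_c$ is an integer matrix and that $p_l,q_l$ have positive integer entries. Put $P_l=\operatorname{diag}(p_l)$ and $Q_l=\operatorname{diag}(q_l)$. Then $|X|\le tA_\Delta$ holds exactly when
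$$X=\sum_lP_lX_lQ_l\quad\text{with all }|X_l|\le tE .$$

For nonsingular $A$ define a positive $r\times r$ matrix by
$$\Gamma(A)_{lm}=\gamma^*(Q_lA^{-1}P_m).$$
The *weight* of a closed walk $l_1,\dots,l_j$ in an $r\times r$ matrix $H$ is $|H_{l_1l_2}H_{l_2l_3}\cdots H_{l_jl_1}|$. The walk is a *cycle* if its indices are distinct, with $j=1$ allowed. Let $\omega(H)$ be the largest weight of a cycle. Rump [16] used such products to estimate the distance to singularity.

### 6.1. Trace expansion

**Lemma 6.1.** Let $A$ be nonsingular and suppose $w=\omega(2rt\,\Gamma(A))\le1$. If $|X|\le tA_\Delta$, then $\det(I+A^{-1}X)>0$ and
$$|\log\det(I+A^{-1}X)-\operatorname{tr}(A^{-1}X)|\le w/4 .$$

*Proof.* Write $C_{lm}=Q_lA^{-1}P_m$. For $j\ge2$, the trace of $(A^{-1}X)^j$ is a sum of $r^j$ terms
$$\operatorname{tr}(X_{l_1}C_{l_1l_2}X_{l_2}\cdots X_{l_j}C_{l_jl_1}).$$
Factor each $C_{lm}$ by Theorem 3.1(b). Each $X_l$, together with its two neighbouring diagonal factors, has Frobenius norm at most $t$. As $j\ge2$, the term is bounded in absolute value by $t^j$ times the weight of the walk in $\Gamma(A)$.

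A closed walk splits into cycles and $w\le1$, so this bound is at most $(2r)^{-j}w$. Hence $|\operatorname{tr}(A^{-1}X)^j|\le2^{-j}w$. The series
$$\sum_{j\ge1}\frac{(-1)^{j-1}z^j}{j}\operatorname{tr}(A^{-1}X)^j$$
therefore converges for $|z|<2$, and its exponential is $\det(I+zA^{-1}X)$. Take $z=1$. ∎

### 6.2. Cycles

The next lemma is a converse to the previous one. Put $c=8\,r!$.

**Lemma 6.2.** Let $A$ be nonsingular, $0<w\le\min\{1,\omega(t\Gamma(A))\}$ and $\lambda\ge1$. Every number in $[1-\lambda w,1+\lambda w]$ equals
$$\det\Big(I+A^{-1}\sum_lP_lX_lQ_l\Big)$$
for some $X_l$ with $\gamma(X_l)\le c\lambda t$. In particular, $|\sum_lP_lX_lQ_l|\le c\lambda tA_\Delta$.

*Proof.* Take a heaviest cycle of $t\Gamma(A)$. For each of its edges $(l,m)$, use Theorem 3.1(a) to choose sign vectors $z_l,y_m$ with $z_l^TC_{lm}y_m\ge\Gamma(A)_{lm}/2$. No vector is chosen twice, and we choose the remaining ones arbitrarily. By continuity there is an $s\in(0,2t]$ such that $H=(s\,z_l^TC_{lm}y_m)_{l,m}$ satisfies
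$$\omega(H)=\eta:=\frac{w}{2\,r!}.$$

Let $J$ be the index set of a heaviest cycle of $H$. This cycle contributes $\pm\eta$ to the principal minor $\det H_J$. We claim that every other permutation of $J$ contributes at most $\eta^2$ in absolute value. This is clear for permutations with at least two cycles.

Consider instead a second cycle through all of $J$. It has an edge outside the first cycle. That edge and a path along the first cycle form a cycle with fewer than $|J|$ edges. More than $|J|$ edges of the two cycles remain, counted with multiplicity, and they have equal in-degree and out-degree at each index. They therefore split into at least two cycles. So the product of the two original weights is at most $\eta^3$, which proves the claim. Consequently
$$|\det H_J|\ge\eta-r!\,\eta^2\ge\eta/2.$$

Take $X_l=sx_ly_lz_l^T$, with $x_l=0$ outside $J$. The determinant in the statement becomes
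$$\det(I_r+H\operatorname{diag}(x))=\sum_{J'\subseteq J}\det H_{J'}\prod_{l\in J'}x_l .$$
Let $\xi=4\,r!\,\lambda$. Average over all choices $x_l=\pm\xi$, $l\in J$, whose product has a prescribed sign. The two averages are $1\pm\xi^{|J|}|\det H_J|$, and $\xi^{|J|}|\det H_J|\ge\lambda w$. By continuity, all required values occur with $|x_l|\le\xi$. Then $\gamma(X_l)\le2t\xi=c\lambda t$. ∎

### 6.3. A Hadamard-type bound

For wide intervals we use the saddle-point relaxation of Nikolov and Singh [13], whose inner problem is the capacity of Gurvits and Samorodnitsky [7]. We combine it with a semidefinite relaxation of each column. The usual analysis of such bounds loses a factor $e^{O(n)}$. A constant inflation of the radius need not recover that factor, since the midpoint stays fixed. Theorem 5.1 lets us avoid this loss.

Let $a_j$ be the columns of $A_c$. Consider vectors $m_j$ and symmetric matrices $\Sigma_j$ with
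$$\Sigma_j\succeq m_jm_j^T,\qquad(\Sigma_j)_{ii}\le(A_\Delta)_{ij}^2.$$
Put $Z_j=a_ja_j^T+a_jm_j^T+m_ja_j^T+\Sigma_j+I$, and define $h>0$ by
$$2\log h=\max_{(m_j,\Sigma_j)}\ \min_{\sum_jv_j=0}\ \log\det\sum_je^{v_j}Z_j .\tag{6.1}$$

**Proposition 6.3.** We have $F(1)\le h$. A rational $\hat h\in[h,2h]$ is computable in polynomial time.

*Proof.* For $A\in\mathbf A$, let $m_j$ be the columns of $A-A_c$ and let $\Sigma_j=m_jm_j^T$. Then $\sum_je^{v_j}Z_j\succeq A\operatorname{diag}(e^{v_j})A^T$, so $h\ge|\det A|$.

The objective in (6.1) is concave in $(m_j,\Sigma_j)$. It is convex in $v$, because by the Cauchy–Binet formula the determinant is a polynomial in the $e^{v_j}$ with nonnegative coefficients.

We have $I\preceq Z_j\preceq RI$ for a number $R$ of polynomial bit size. Thus the objective is at least $n\max_jv_j$, while at $v=0$ it is at most $n\log(nR)$. The minimum can therefore be restricted to the simplex given by $v_j\le\log(nR)$.

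The outer feasible set is convex and compact, and it contains the ball of radius $1/4$ about $m_j=0$, $\Sigma_j=I/2$. Its diameter and the Lipschitz constant of the objective have bounds of polynomial bit size. Two nested applications of the ellipsoid method [6] now evaluate (6.1) to any fixed additive accuracy. ∎

Fix an optimal point of (6.1). Let $X$ be a random matrix whose $j$th column has mean $m_j$ and second moment matrix $\Sigma_j+I$. Since $A_\Delta\ge E$,
$$|\mathbb EX|\le A_\Delta,\qquad\mathbb EX_{ij}^2\le2(A_\Delta)_{ij}^2 .\tag{6.2}$$
Let $B$ be nonsingular and $D$ positive diagonal. Choosing $e^{v_j}$ proportional to $D_{jj}^2$ gives
$$(h\det B\det D)^2\le\det\mathbb E\big[B(A_c+X)D^2(A_c+X)^TB^T\big].\tag{6.3}$$

**Proposition 6.4.** There are constants $\alpha,\vartheta\ge1$, depending only on $r$, such that $h\le\alpha F(\vartheta)$.

*Proof.* Maximize
$$\log|\det(A_c+M+Y)|-\frac12\sum_l\gamma(Y_l)^2,\qquad Y=\sum_lP_lY_lQ_l,$$
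over $|M|\le A_\Delta$ and all $Y_1,\dots,Y_r$. At a maximizer put
$$A=A_c+M+Y,\qquad C=A^{-1},\qquad \Gamma=\Gamma(A),\qquad k=\max_l\gamma(Y_l)^2.$$
Since $\mathbb EX$ is a feasible value of $M$, optimality in $M$ gives
$$\operatorname{tr}\big(C(\mathbb EX-M)\big)\le0.\tag{6.4}$$

*Step 1: the size of $\Gamma$.* Choose $t>0$ with $\omega(t\Gamma)=1$. By Lemma 6.2, we can double the determinant by adding to each $Y_l$ a matrix of factorization norm at most $ct$. Maximality implies
$$\log2\le r\big(ct\sqrt k+c^2t^2/2\big),$$
and hence $ct\ge1/(2r\sqrt{k+1})$. Every closed walk in $t\Gamma$ has weight at most 1, so $\operatorname{tr}(t\Gamma)^j\le r^j$ for all $j$. Thus
$$\varrho(\Gamma)\le r/t\le2cr^2\sqrt{k+1}.$$

*Step 2: preconditioning.* Let $d>0$ be a Perron vector of $\Gamma$. Put $P=\sum_md_mP_m$ and $Q=\sum_lQ_l/d_l$. Then $(A_\Delta)_{ij}\le P_{ii}Q_{jj}$, and
$$\beta:=\gamma^*(QCP)\le\sum_{l,m}\Gamma_{lm}\frac{d_m}{d_l}=r\varrho(\Gamma).$$
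Factor $QCP=\beta D_1TD_2$ by Theorem 3.1(b), and define
$$L(X')=D_1^{-1}QCX'Q^{-1}D_1=\beta TD_2(P^{-1}X'Q^{-1})D_1 .$$
Put $N=L(X-M)$, $\bar N=\mathbb EN$ and $\Pi=L(Y)$. By (6.2) and (6.4),
$$\mathbb E\|N\|_F^2\le5\beta^2,\qquad\operatorname{tr}\bar N\le0 .$$

The diagonal matrices $d_lP^{-1}P_l$ and $Q_lQ^{-1}/d_l$ have entries in $[0,1]$. Therefore $\gamma(P^{-1}YQ^{-1})\le r\sqrt k$. It follows that $\Pi$ is $\beta r\sqrt k$ times a product of two matrices of Frobenius norm at most 1, so
$$\|\Pi\|_*\le\beta r\sqrt k .$$
Since $L(A_c+X)=I-\Pi+N$, inequality (6.3) with $B=D_1^{-1}QC$ and $D=Q^{-1}D_1$ yields
$$h^2\le(\det A)^2\det Z,\qquad Z=\mathbb E\big[(I-\Pi+N)(I-\Pi+N)^T\big].\tag{6.5}$$

*Step 3: the determinant of $Z$.* Let $\Omega=I+2\Pi\Pi^T$. Then
$$Z-\Omega\preceq\bar N+\bar N^T-\Pi-\Pi^T+2\,\mathbb E[NN^T].$$
Concavity of $\log\det$ and $0\prec\Omega^{-1}\preceq I$ give
$$\log\det Z\le\log\det\Omega+2\operatorname{tr}(\Omega^{-1}\bar N)+2\|\Pi\|_*+2\,\mathbb E\|N\|_F^2 .$$
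As $\operatorname{tr}\bar N\le0$, we also have
$$2\operatorname{tr}(\Omega^{-1}\bar N)\le\|I-\Omega^{-1}\|_F^2+\|\bar N\|_F^2.$$
Each singular value $\sigma$ of $\Pi$ satisfies $\log(1+2\sigma^2)\le2\sigma$ and $\big(2\sigma^2/(1+2\sigma^2)\big)^2\le\sigma$. Consequently
$$\log\det Z\le5\|\Pi\|_*+3\,\mathbb E\|N\|_F^2 .$$
By Steps 1 and 2, there is a constant $b>0$ depending only on $r$ such that
$$h\le e^{b(k+1)}|\det A|.\tag{6.6}$$

*Step 4: return to bounded entries.* Choose $l$ with $\gamma(Y_l)^2=k$, and put $\lambda=e^{b+r/2}$. The matrix $Y_l$ attains $\Psi_1(P_l^{-1}AQ_l^{-1}-Y_l)$. By (5.1), replacing $Y_l$ with $\lambda Y_l$ multiplies $|\det A|$ by at least $\lambda^k$.

After this replacement, each $Y_m$ has factorization norm at most $\lambda\sqrt k$. For $m=1,\dots,r$ in turn, scale by $P_m^{-1}$ and $Q_m^{-1}$ and apply Theorem 5.1 with $t=\lambda$. This replaces $Y_m$ by a matrix $X_m$ with $|X_m|\le125\lambda E$, and loses a factor of at most $e^{k/2}$. Hence
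$$F(1+125\lambda)\ge\lambda^ke^{-rk/2}|\det A|=e^{bk}|\det A| .$$
By (6.6) we may take $\alpha=e^b$ and $\vartheta=1+125\lambda$. ∎

### 6.4. The algorithm

If $A_c$ is nonsingular, put
$$w=\omega(4r\,\Gamma(A_c)),\qquad s=\operatorname{tr}(|A_c^{-1}|A_\Delta),$$
and compute a rational $\hat w\in[w,2w]$ by semidefinite programming.

1. If $A_c$ is nonsingular and $\hat w\le1$, choose $u\in[s+\hat w/4,\ s+\hat w/2]$ with $e^u$ rational. Return $\mathbf d=\det(A_c)\,[e^{-u},e^u]$.
2. Otherwise return $\mathbf d=[-\hat h,\hat h]$.

In the first case $s\le n^2\operatorname{tr}\Gamma(A_c)\le n^2$, and $\hat w>0$ has polynomial bit size. So $e^u$ can be chosen with polynomial bit size, and the algorithm runs in polynomial time. We show that $\mathbf d$ is a $K$-enclosure for
$$K=\big\lceil\vartheta+2rc(2\alpha+1)(\vartheta+8cr)\big\rceil.\tag{6.7}$$

*First case.* The trace of $A_c^{-1}X$ ranges over $[-s,s]$ for $|X|\le A_\Delta$. Lemma 6.1 with $t=2$ therefore gives $\det(\mathbf A)\subseteq\mathbf d$. Note that $u\le s+w$.

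If $s\ge2w$, choose perturbations $|X|\le2A_\Delta$ with $\operatorname{tr}(A_c^{-1}X)=\pm2s$. Since $2s-w/4\ge u$, the same lemma gives $\mathbf d\subseteq\det(\mathbf A(2))$.

If $s<2w$, then $u\le3w\le3$, so $[e^{-u},e^u]\subseteq[1-21w,1+21w]$. Lemma 6.2 with $t=4r$ gives $\mathbf d\subseteq\det(\mathbf A(84cr))$, and $84cr\le K$.

*Second case.* Proposition 6.3 gives $\det(\mathbf A)\subseteq\mathbf d$. Here either $A_c$ is singular or $w>1/2$. In the latter situation apply Lemma 6.2 with $t=4r$, $\lambda=2$ and $1/2$ in place of $w$. Either way, $\mathbf A(8cr)$ contains a singular matrix.

Choose $A^*\in\mathbf A(\vartheta)$ with $|\det A^*|=F(\vartheta)$. By Proposition 6.4, $0<\hat h\le2\alpha|\det A^*|$. Put $t=\vartheta+8cr$. Some perturbation $|X|\le tA_\Delta$ makes $A^*$ singular, so Lemma 6.1 forces $\omega(2rt\,\Gamma(A^*))>1$. Lemma 6.2, applied to $A^*$ with parameters $2rt$, $w=1$ and $\lambda=2\alpha+1$, now gives
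$$\mathbf d\subseteq\det(A^*)\,[-2\alpha,\ 2\alpha+2]\subseteq\det(\mathbf A(K)).$$

*Rational data and zero entries.* Clear denominators, so that all data are integers. The endpoints of $\det(\mathbf A)$ and $\det(\mathbf A(K))$ are then integers. Replace the zero entries of $p_l,q_l$ by a number $\varepsilon>0$ so small that the endpoints of $\det(\mathbf A(K))$ move by less than 1. By the Leibniz formula, an $\varepsilon$ of polynomial bit size suffices.

Compute a $K$-enclosure for this larger interval matrix, by clearing denominators again and rescaling the output. Rounding its endpoints inward to integers gives a $K$-enclosure for $\mathbf A$. This proves Theorem 4.1 except for the value of $K(1)$.

## 7. Enclosures of determinants – rank one

For rank one, Lemma 5.2 gives a more direct estimate.

**Proposition 7.1.** If $r=1$, then $h\le F(1700)$.

*Proof.* We use only (6.2) and (6.3). They are preserved by positive row and column scaling if $h$ is scaled like the determinant. So we may assume $A_\Delta=E/8$.

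Let $M,Y$ maximize $\log|\det(A_c+M+Y)|-\gamma(Y)^2/2$ subject to $|M|\le A_\Delta$, and put $A=A_c+M+Y$. Take $k$ and $L$ from Section 5.1, applied to $A_c+M$. Put $\Pi=L(Y)$ and $N=L(X-M)$. Relations (6.4) and (6.5) hold as before. By Lemma 5.2 and (6.2),
$$\operatorname{tr}\Pi=k,\qquad\|\Pi\|_F^2\le k,\qquad\mathbb E\|N\|_F^2\le5k/64 .$$
Therefore
$$\log\det Z\le\operatorname{tr}Z-n\le-2k+(1+\sqrt5/8)^2k\le-0.36\,k,$$
and $h\le e^{-0.18k}|\det A|$. Theorem 5.1 with $t=5/3$ bounds the right side by $F(1+8\cdot125\cdot5/3)\le F(1700)$. ∎

With $\alpha=1$, $\vartheta=1700$ and $c=8$, formula (6.7) gives $K=86372<10^5$. The proof of Theorem 4.1 is complete.

## 8. Comparison with preconditioned methods

The best methods in the experiments of [10] first replace $\mathbf A$ by the interval product $A_c^{-1}\mathbf A$. This step alone rules out a constant inflation factor.

**Example 8.1.** Let $H$ be a Hadamard matrix of order $n\ge64$, and take $A_c=nH$ and $A_\Delta=E$. Then
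$$A_c^{-1}\mathbf A=[I-E/n,\ I+E/n]$$
contains the singular matrix $I-E/n$. Every enclosure obtained from it contains $0$.

On the other hand, all singular values of $A_c$ equal $n^{3/2}$, while $|X|\le tE$ implies $\|X\|_2\le tn$. So $\mathbf A(t)$ is regular for $t<\sqrt n$. Thus even the exact range of the preconditioned matrix requires $K\ge\sqrt n$.

For our algorithm, $s=1$ and $w=4\gamma^*(A_c^{-1})\le4n\|A_c^{-1}\|_2=4/\sqrt n$. The first case applies, with $s\ge2w$. The output is the 2-enclosure $\det(A_c)[e^{-u},e^u]$, where $1\le u\le1+4/\sqrt n$.

## 9. Conclusion

For radii given as a sum of a fixed number of nonnegative rank-one matrices, the determinant range can be enclosed in polynomial time with a backward error independent of the order and the midpoint. This holds on the same instances for which relative and absolute approximation are NP-hard. It does not extend to all radius matrices unless NP ⊆ BPP.

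The result is theoretical. We did not optimize the constants, and our bound on $K(r)$ grows very quickly with $r$. Assuming P ≠ NP, the best constant for rank one lies between $\pi/2$ and $10^5$. Its value, the correct dependence on $r$, and the corresponding question for symmetric interval matrices remain open.
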